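# Bayesian Exploration in Large Games: Approximate Equilibria under Exact Incentives

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian Exploration (Mansour, Slivkins, Syrgkanis and Wu, 2016), a principal learns an unknown game by recommending actions to successive groups of $n$ myopic agents, each with at most $k$ actions. The recommendations must be Bayesian incentive-compatible (BIC). The known policies try every explorable joint action. Their guarantees are exponential in $n$ and inversely proportional to a probability that depends on the prior.

We show that both costs can be avoided when the goal is to learn an equilibrium. Suppose that some BIC policy, in some round $t_0$, satisfies all incentive constraints with slack $p>0$. Then, for any prior and any bounded noise, an exactly BIC policy reaches an $\varepsilon$-correlated equilibrium of the *true* game, in expectation, within $t_0+\mathrm{poly}(n,k,1/\varepsilon)\log(2/p)$ rounds. For utilities linear in a parameter vector, we obtain similar bounds for approximate Nash equilibria, and for optimizing the principal's reward against recommendation rules with an incentive margin. Without a margin, optimizing the reward can take exponentially many rounds.

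For finite linear instances with deterministic utilities, we remove the slack assumption. The number of rounds is then polynomial in $n$, $k$, $1/\varepsilon$, the dimension and the bit precision, and the equilibrium is that of the game conditioned on everything BIC policies can learn. Finally, we give a polynomial-time construction for standard succinct games, provided that the utilities are deterministic, the states are listed explicitly, and the policy with slack is supplied.

## 1 Introduction

A platform that advises its users learns only from advice that they agree to follow. When the users also affect one another, the platform has to learn a game while keeping every group of users in equilibrium. Mansour, Slivkins, Syrgkanis and Wu (2016), henceforth MSSW, formalized this problem as *Bayesian Exploration*. They proved that a principal can eventually explore everything that is explorable.

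For deterministic utilities, their bound on the time this takes is $|\mathcal A|^2|\Theta|/p^*_{\rm sig}$. Here $\mathcal A$ is the set of joint actions, $\Theta$ is the set of states, and $p^*_{\rm sig}$ is a probability determined by the instance. Each of the three factors can be exponential in the description of the game. MSSW end by asking whether succinct games admit much faster exploration or computation. This paper addresses that question.

**Motivating example.** Each day, a hundred new users place jobs on ten machines of unknown speed, and a scheduler offers advice. It would like to find placements from which no user could gain much by moving, given the true speeds. Incentive compatibility alone does not achieve this: the scheduler could recommend an equilibrium of the prior-mean game forever. Trying all $10^{100}$ placements is impossible. No-regret dynamics would converge quickly, but they ask users to run experiments that the users have every reason to refuse.

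**Our model.** We keep the model of MSSW. There are no payments, agents know their round, and incentive compatibility is exact. We measure the number of rounds until the principal settles on a good distribution over joint actions.

**Results and techniques.** The main result says that exact incentives cost only a polynomial factor, times the logarithm of an inverse slack, in learning a correlated equilibrium of the true game. It assumes that some BIC policy can recommend every individual action with slack $p>0$. The bound does not otherwise depend on the prior, and the utilities need no structure. For linear utilities we also learn Nash equilibria and compete with the best rule that has an incentive margin. For finite linear instances with deterministic utilities, no slack is assumed, and the guarantees refer to the game conditioned on all explorable information.

The proof has three parts. First, the principal starts a learning algorithm at a secret random time. The probability that it has started grows geometrically, so every agent who meets the algorithm assigns the same geometric distribution to its age. It therefore suffices that the algorithm satisfy the incentive constraints on average over this age. We call such an algorithm *self-financing*.

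Second, we price the incentive constraints by Lagrange multipliers. There is no useful bound on the multipliers, so the usual primal-dual methods give only approximate incentives. We read each agent's multipliers as the rates of a Markov chain and smooth that agent's recommendations with the chain's resolvent. This gives every action a price of measurement that does not depend on what the other agents do.

Third, we prove a dichotomy. Either the expensive actions can be replaced by cheap ones, or it pays to measure one of them. In the first case we run an ordinary equilibrium-learning algorithm on a game made of the cheap actions. In the second case the profit is proportional to the price, however large the price is.

## 2 Related Work

Incentivized exploration began with Kremer, Mansour and Perry (2014) and Che and Hörner (2018). Mansour, Slivkins and Syrgkanis (2020) developed the technique of hiding exploration inside exploitation, which we use once, to get started. Geometric growth of the exploration probability occurs in the two-action policy of Kremer et al. It is central to Sellke and Slivkins (2023), who combine it with a minimax argument to bound the sample complexity for one agent with independent priors. They list correlated priors as an open direction. Structured single-agent problems are studied by Hu et al. (2022), Sellke (2023), and Simchowitz and Slivkins (2024). For general games, we know of no earlier bound for exactly BIC exploration that is polynomial in the number of agents.

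Ramalingam, Bastani and Roth (2026) show that swap regret gives approximate incentive compatibility when agents arrive one at a time and are unsure of their position. In our policy the principal creates the uncertainty about time, and the incentives are exact. Zhang et al. (2025) and Yorulmaz and Başar (2026) learn and steer unknown games by paying no-regret agents.

Without incentives, correlated equilibria can be learned by swap-regret minimization (Blum and Mansour, 2007). Viewing the multipliers of incentive constraints as Markov chains goes back to Hart and Schmeidler (1989) and Nau and McCardle (1990). It underlies dual reduction (Myerson, 1997) and the "ellipsoid against hope" (Papadimitriou and Roughgarden, 2008; Jiang and Leyton-Brown, 2015). Those arguments concern known games and use stationary distributions. We use resolvents because we must also measure actions that a stationary distribution may never play.

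## 3 The model and the results

Agent $i\in[n]$ has an action set $\mathcal A_i$ with $2\le|\mathcal A_i|\le k$, and $\mathcal A=\prod_i\mathcal A_i$. A state $\theta$ is drawn once from a known prior $\psi$ on an arbitrary space $\Theta$. Agent $i$ has expected utility $u_i(a,\theta)\in[0,1]$, and the principal has expected reward $f(a,\theta)=u_0(a,\theta)\in[0,1]$. We extend functions of $a$ to distributions by taking expectations. The instance is *$d$-linear* if $\Theta\subset\mathbb R^d$ and $u_i(a,\theta)=\langle\phi_i(a),\theta\rangle$ for known vectors $\phi_i(a)$, $i=0,\dots,n$.

The principal commits to a policy. In each round, $n$ new agents arrive and each privately receives a recommended action. Agents know the policy and the round, but see no history. The principal observes the realized utilities and reward. These lie in $[0,1]$, have the means above, and are drawn afresh given the joint action and the state. Utilities are *deterministic* if they equal their means.

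For distinct $b,b'\in\mathcal A_i$, let
$$g_{i,b,b'}(a,\theta)=\mathbf 1\{a_i=b\}\,\bigl(u_i(a,\theta)-u_i(b',a_{-i},\theta)\bigr).$$
These numbers form a vector $g(a,\theta)\in[-1,1]^m$, where $m\le nk^2$. A *rule* is a map $x:\Theta\to\Delta(\mathcal A)$. It is *obedient* if
$$G(x):=\mathbb E\,g(x(\theta),\theta)\ge0 .$$
The rule of a policy in round $t$ is the law of its recommendation given $\theta$. The policy is *BIC* if its rule is obedient in every round. Mixtures of obedient rules, with weights independent of the state, are obedient. We fix a correlated equilibrium $x_0$ of the prior-mean game, which is an obedient constant rule.

The *equilibrium gap* of $\mu\in\Delta(\mathcal A)$ in state $\theta$ is
$$\mathrm{gap}(\mu,\theta)=\sum_{i=1}^n\ \max_{\varphi:\mathcal A_i\to\mathcal A_i}\ \mathbb E_{a\sim\mu}\bigl[u_i(\varphi(a_i),a_{-i},\theta)-u_i(a,\theta)\bigr]\in[0,n].$$
It vanishes exactly on the correlated equilibria of the true game. For a product distribution it is the sum of the agents' Nash regrets. A policy *settles on $\mu$ by round $T$* if it determines a random distribution $\mu$ in its first $T$ rounds and recommends independent draws from $\mu$ afterwards.

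**Definition 3.1.** A *$(t_0,p)$-start*, where $p>0$, is a BIC policy whose rule in round $t_0$ has all $m$ coordinates of $G$ at least $p$.

MSSW call a policy $\delta$-BIC if, conditional on any recommendation, obeying beats each deviation by $\delta$. Suppose that for every $i$ and $b\in\mathcal A_i$, some $\delta$-BIC policy recommends $b$ to $i$ with probability at least $r$ in some round up to $t_0$. Let each such policy repeat that round's recommendation, and mix them uniformly. The result is a $(t_0,\delta r/(nk))$-start.

### 3.1 Statement of the main results

Throughout, $\varepsilon,\delta\in(0,1)$.

**Theorem 3.2 (equilibrium).** *Suppose the instance has a $(t_0,p)$-start.*

*(a) Some BIC policy settles by round $t_0+O(n^5k^8\varepsilon^{-4}\log(2/p))$ on a distribution $\mu$ with $\mathbb E\,\mathrm{gap}(\mu,\theta)\le\varepsilon$.*

*(b) If the instance is $d$-linear, then $\mu$ can also be required to be a product distribution, with $t_0+\mathrm{poly}(n,k,d,1/\varepsilon)\log(2/p)$ rounds.*

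A rule $x$ has *margin $\delta$* if $G_{i,b,b'}(x)\ge\delta$ whenever $x$ recommends $b$ to $i$ with positive probability. Let $\mathrm{OPT}_\delta$ be the supremum of the expected reward over such rules. These rules may use the true state.

**Theorem 3.3 (reward).** *Suppose the instance is $d$-linear and has a $(t_0,p)$-start. Some BIC policy settles by round $t_0+\mathrm{poly}(n,d,1/\delta,1/\varepsilon)\log(2/p)$ on a distribution $\mu$ with $\mathbb E f(\mu,\theta)\ge\mathrm{OPT}_\delta-\varepsilon$.*

Without a start, some information may be out of reach. Let $\Theta$ be finite and let $\psi$ have full support. Call two states *indistinguishable* if every BIC policy generates the same law of histories in both. The *explorable game* $\bar u$ is the conditional expectation of $u=(u_0,\dots,u_n)$ given the state's indistinguishability class. If all joint actions are explorable in all states, then $\bar u=u$. The instance has *precision $Q$* if all prior probabilities and all values $u_i(a,\theta)$ are integer multiples of $1/Q$.

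**Theorem 3.4 (no start needed).** *Consider any finite $d$-linear instance with deterministic utilities and precision $Q$. The conclusions of Theorems 3.2 and 3.3 hold with $\mathrm{gap}$ and $\mathrm{OPT}_\delta$ evaluated in the explorable game. The numbers of rounds are $\mathrm{poly}(n,k,d,\log Q,1/\varepsilon)$ and $\mathrm{poly}(n,k,d,\log Q,1/\delta,1/\varepsilon)$, respectively.*

This covers, for example, $d$ independent parameters with finite rational supports, where $|\Theta|$ is exponential in $d$.

These three theorems count rounds. For running time, we assume the *polynomial expectation property*: $u_i(y,\theta)$ can be computed in polynomial time for every rational product distribution $y$. Graphical, polymatrix, anonymous and congestion games with explicitly listed actions have this property (Papadimitriou and Roughgarden, 2008). As in MSSW, a policy may draw uniform random reals.

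**Theorem 3.5 (computation).** *Suppose the states are listed explicitly, the utilities are deterministic, and the instance has precision $Q$ and the polynomial expectation property. Given a $(t_0,p)$-start as a black box, one can construct a BIC policy that settles by round $t_0+\mathrm{poly}(n,k,|\Theta|,1/\varepsilon)\log(2/p)$ on $\mu$ with $\mathbb E\,\mathrm{gap}(\mu,\theta)\le\varepsilon$. The construction, and each round after $t_0$, take time polynomial in the size of the succinct input and in $n,k,|\Theta|,\log Q,\log(2/p),1/\varepsilon$.*

### 3.2 Discussion of the benchmarks

A small gap gives welfare guarantees relative to the full-information first best. Write $\mathrm{SW}=\sum_{i\ge1}u_i$. Suppose the game is smooth in every state (Roughgarden, 2015), meaning that $\sum_iu_i(a_i^*,a_{-i},\theta)\ge\alpha\,\mathrm{SW}(a^*,\theta)-\beta\,\mathrm{SW}(a,\theta)$ for all $a,a^*$ and fixed $\alpha,\beta\ge0$. Then Theorem 3.2 gives
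$$\mathbb E\,\mathrm{SW}(\mu,\theta)\ge\frac{\alpha\,\mathbb E\max_a\mathrm{SW}(a,\theta)-\varepsilon}{1+\beta}.$$

The margin in Theorem 3.3 is a property of the one-shot problem, and does not reflect how hard exploration is. Suppose some rule has all coordinates of $G$ at least $\delta_0$. Mixing it into any obedient rule with weight $\varepsilon$ gives margin $\varepsilon\delta_0$. So Theorem 3.3 with $\delta=\varepsilon\delta_0$ comes within $2\varepsilon$ of every obedient rule, and hence of every round of every BIC policy.

Our margin is unconditional, so it is more demanding than the $\delta$-BIC condition. MSSW thus compete with stronger reward benchmarks, and their regret has a better dependence on the horizon. Part (c) below shows that their benchmarks cannot be approached in polynomially many rounds.

**Theorem 3.6 (lower bounds).** *There are instances with deterministic utilities, three states and two actions per agent, as follows.*

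*(a) For each $p\le1/16$: one agent and a $(2,p)$-start, where no BIC policy settles with expected gap at most $1/16$ before round $2\ln\frac1{16p}$.*

*(b) For each $p\le1/16$ and $\delta\le1/2$: one agent, a $(2,p)$-start and $\mathrm{OPT}_{\delta/4}\ge1/4$, where no BIC policy has expected reward at least $1/8$ in a round before $\frac1\delta\ln\frac{\delta}{32p}$.*

*(c) For each $n$: $n$ agents and precision $2^{O(n)}$, where a $\frac18$-BIC policy eventually has expected reward at least $1/4$ per round, but every BIC policy has expected reward below $1/8$ in each of the first $2^n$ rounds.*

The proof is in Appendix A.

## 4 Warm-up and tools

### 4.1 Self-financing experiments

An *experiment* of length $H$ is a randomized adaptive algorithm that ignores incentives. In each of at most $H$ steps, it chooses $a\in\mathcal A$ and $i\in\{0,\dots,n\}$ and receives a fresh bit with mean $u_i(a,\theta)$. The principal can produce this bit by randomly rounding the realized utility. The experiment then outputs an element of $\mathcal M$, which is either $\Delta(\mathcal A)$ or the set of product distributions.

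Given a run, let $\mu_j$ be the point mass at its $j$-th joint action. If the run has fewer than $j$ steps, let $\mu_j$ be its output. Let $J$ be an independent geometric variable with $\Pr[J>j]=(1-\rho)^j$ for $j\ge0$.

**Definition 4.1.** An experiment is *self-financing at rate $\rho$* if $\mathbb E\,g(\mu_J,\theta)\ge0$. An *$\eta$-seed* for it is a BIC policy of fixed duration that declares success with probability exactly $\eta$ in every state. Conditional on the state and on success, the seed must hold a record distributed as a run of the experiment in that state.

**Lemma 4.2 (growth).** *Suppose an experiment is self-financing at rate $\rho$ and has an $\eta$-seed of duration $t_1$. Then some BIC policy settles by round $t_1+\lceil\rho^{-1}\ln(1/\eta)\rceil$ on a distribution $\mu$ such that $(\theta,\mu)$ has the law of $(\theta,\mu_J)$.*

*Proof.* Let $\tau=\lceil\rho^{-1}\ln(1/\eta)\rceil$. By discarding successes at random, we may assume that $\eta=(1-\rho)^\tau$. Run the seed. Draw $Z$ from the law of $J$, conditioned on $Z>\tau$ after a success and on $Z\le\tau$ after a failure. Then $Z$ is geometric and independent of $\theta$.

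In round $t_1+t$, for $t=1,\dots,\tau$, define the *age* $j=Z-\tau+t$. If $j\le0$, recommend a draw from $x_0$. Otherwise, recommend a draw from $\mu_j$. When $Z>\tau$, this refers to the recorded run. When $Z\le\tau$, the ages $1,\dots,Z$ all occur, and we carry out a fresh run in those rounds. In both cases the run has the correct law given $(\theta,Z)$.

Conditional on $j\ge1$, the age has the law of $J$, by memorylessness. So the rule in this round is a mixture of $x_0$ and $\theta\mapsto\mathbb E[\mu_J\mid\theta]$, both of which are obedient. At $t=\tau$ the age is $Z$. We settle on $\mu_Z$, which keeps the rule obedient forever. ∎

**Claim 4.3.** *Given a $(t_0,p)$-start, every experiment of length $H$ has a $(p/2)$-seed of duration $t_0+H$.*

*Proof.* Run the start, then toss a coin with bias $p/2$. On heads, run the experiment, fill any unused rounds arbitrarily, and declare success. On tails, repeat the recommendation of round $t_0$. In each of these $H$ rounds, every coordinate of $G$ is at least $(1-p/2)p-p/2\ge0$. ∎

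### 4.2 Pricing the incentive constraints

**Lemma 4.4 (duality).** *Fix $H,\rho,\mathcal M$, and let $h$ be either $-\mathrm{gap}$ or $f$. Suppose that for every $\lambda\in\mathbb R^m_{\ge0}$, some experiment of length $H$ satisfies*
$$\mathbb E\bigl[h(\mu_J,\theta)+\lambda\cdot g(\mu_J,\theta)\bigr]\ge v .$$
*Then some experiment of length $H$ is self-financing at rate $\rho$ and has $\mathbb E\,h(\mu_J,\theta)\ge v$.*

*Proof.* Associate with each experiment the *point* $(\mathbb E g(\mu_J,\theta),\mathbb E h(\mu_J,\theta))\in\mathbb R^{m+1}$. A deterministic experiment is one of finitely many decision trees, with an element of the compact set $\mathcal M$ at each leaf. Its point is continuous in these elements. So the points of deterministic experiments form a compact set. The points of all experiments form its convex hull $\mathcal K$, which is also compact.

Suppose $\mathcal K$ misses $\{(G,V):G\ge0,\ V\ge v\}$. Strict separation gives $(\lambda,\lambda_0)\ge0$ with $\lambda\cdot G+\lambda_0(V-v)<0$ on $\mathcal K$. By compactness we may increase $\lambda_0$ slightly, so that $\lambda_0>0$. Then $\lambda/\lambda_0$ violates the hypothesis. ∎

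Fix $\lambda\ge0$. Let $L^i$ be the generator of the continuous-time Markov chain on $\mathcal A_i$ that jumps from $b$ to $b'$ at rate $\lambda_{i,b,b'}$. For $\sigma>0$, define
$$P^i_\sigma=\sigma(\sigma I-L^i)^{-1}=\int_0^\infty\sigma e^{-\sigma t}e^{tL^i}\,dt .$$
The row $P^i_\sigma(b,\cdot)$ is the law of the chain started at $b$, observed at an independent exponential time of rate $\sigma$. The matrix is continuous in $\sigma$ and tends to $I$ as $\sigma\to\infty$. Moreover,
$$P^i_\sigma(b,b')\le P^i_\sigma(b',b'),\qquad P^i_{2\sigma}(b,b')\le2P^i_\sigma(b,b'). \tag{1}$$
The first inequality follows by restarting the chain when it first hits $b'$. The second follows from the integral.

For a product distribution $y$, put $v_i(b)=u_i(b,y_{-i},\theta)$. Then $\lambda\cdot g(y,\theta)=\sum_i(-y_iL^iv_i)$. We call the $i$-th summand the *surplus* of agent $i$.

**Claim 4.5.** *If $y_i=P^i_\sigma(b,\cdot)$, then the surplus of agent $i$ equals $\sigma\bigl(u_i(b,y_{-i},\theta)-u_i(y,\theta)\bigr)$. In particular, it lies in $[-\sigma,\sigma]$ for all $\lambda$, $y_{-i}$ and $\theta$.*

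*Proof.* The definition gives $-P^i_\sigma L^i=\sigma(I-P^i_\sigma)$. Apply row $b$ to $v_i$. ∎

### 4.3 Learning without incentives

We record two standard facts. The first uses barycentric spanners (Awerbuch and Kleinberg, 2008).

**Claim 4.6.** *Let $F(z,\theta)=\langle\phi(z),\theta\rangle$, where $z$ ranges over a finite set and the vectors $\phi(z)\in\mathbb R^d$ are known. Suppose that for any $z$ we can draw independent unbiased estimates of $F(z,\theta)$, bounded by $B$ in absolute value. Then $dR$ draws give an estimate $\hat F$ with $\mathbb E\max_z|\hat F(z)-F(z,\theta)|\le dB/\sqrt R$.*

*Proof.* Among the vectors $\phi(z)$, choose a basis of their span with maximum volume. By Cramer's rule, every $\phi(z)$ has coefficients in $[-1,1]$ in this basis. Average $R$ draws for each basis vector, and extend linearly. ∎

A *query* to a game names a joint action and an agent, and returns a fresh bit whose mean is that agent's utility.

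**Lemma 4.7.** *In any game with $n$ agents, at most $k$ actions each and utilities in $[0,1]$, one can find a distribution with expected gap at most $\varepsilon$ using $O(n^3k^5/\varepsilon^2)$ queries. In a $d$-linear game, one can find such a product distribution using $O(n^3d^3/\varepsilon^2)$ queries.*

*Proof.* Blum and Mansour (2007) give an online algorithm whose mixed actions have swap regret $O(k\sqrt{M\log k})$ on every sequence of $M$ gain vectors in $[0,1]^k$. Run one copy per agent, and let $y^t$ be their product distribution in iteration $t$. For each $i$ and $b$, one query gives a bit $\hat v_i^t(b)$ with mean $v_i^t(b)=u_i(b,y^t_{-i})$. Feed these bits to the copies, and output the average of $y^1,\dots,y^M$.

Agent $i$'s swap regret on the true vectors exceeds that on the bits by at most
$$2\sum_{b,b'}\Bigl|\sum_t y_i^t(b)\bigl(v_i^t(b')-\hat v_i^t(b')\bigr)\Bigr|.$$
Each inner sum is a martingale with expected absolute value at most $\sqrt M$. So $nkM$ queries give expected gap $O(nk^2/\sqrt M)$.

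In a linear game, estimate each $u_i$ by Claim 4.6 and output a Nash equilibrium of the estimated game. With $ndR$ queries, its expected gap is at most $2nd/\sqrt R$. ∎

## 5 Learning an equilibrium

The following statement requires no start and no assumption on explorability.

**Proposition 5.1.** *Every instance has an experiment of length $H$ that is self-financing at a rate $\rho$ and satisfies $\mathbb E\,\mathrm{gap}(\mu_J,\theta)\le\varepsilon$, where $H\le1/\rho=O(n^5k^8/\varepsilon^4)$. For a $d$-linear instance, there is such an experiment with product outputs and $H\le1/\rho=\mathrm{poly}(n,k,d,1/\varepsilon)$.*

We verify the hypothesis of Lemma 4.4. Fix $\lambda\ge0$, and define the *score*
$$\Lambda(\mu,\theta)=\lambda\cdot g(\mu,\theta)-\mathrm{gap}(\mu,\theta).$$
We use three parameters, none of which depends on $\lambda$:
$$\gamma=\frac1{4k^2},\qquad\omega=\frac{\varepsilon}{8nk},\qquad s=\frac{8n}{\omega}.$$

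### 5.1 Cheap and expensive actions

The *price* $\sigma_{i,b}$ of an action $b\in\mathcal A_i$ is the least $\sigma\in\{s,2s,4s,\dots\}$ with $P^i_\sigma(b,b)\ge\gamma$. Let
$$q_{i,b}=P^i_{\sigma_{i,b}}(b,\cdot).$$
This mixed action plays $b$ with probability at least $\gamma$. Call $b$ *cheap* if its price is $s$, and *expensive* otherwise. Let $\mathcal C_i$ be the set of cheap actions of agent $i$.

**Lemma 5.2 (substitutes).** *For each $b\in\mathcal A_i$ there is a distribution $\alpha_b$ on $\mathcal C_i$ such that, for every $v\in\mathbb R^{\mathcal A_i}$,*
$$v(b)-\alpha_b\cdot v\le2\sum_{b'\text{ expensive}}\bigl(v(b')-q_{i,b'}\cdot v\bigr)^+ .$$

*Proof.* Let $b'$ be expensive with price $\sigma$, and let $b''$ have price at least $\sigma$. By (1) and the minimality of prices,
$$q_{i,b'}(b'')\le P^i_\sigma(b'',b'')\le2P^i_{\sigma/2}(b'',b'')<2\gamma .$$
So $q_{i,b'}$ puts mass at least $1-\frac1{2k}$ on actions of strictly lower price.

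Consider the discrete chain that moves from an expensive $b'$ according to $q_{i,b'}$ and stops at cheap actions. From any expensive action, with probability at least $1/2$ the price falls at every move until the chain stops, since this takes at most $k$ moves. Hence the chain stops almost surely, and it visits each expensive action at most twice in expectation.

Start the chain at $b$, and let $\alpha_b$ be the law of its final action. Telescoping along the path gives
$$v(b)-\alpha_b\cdot v=\sum_{b'\text{ expensive}}\mathbb E[\text{number of visits to }b']\,\bigl(v(b')-q_{i,b'}\cdot v\bigr),$$
which proves the lemma. ∎

### 5.2 The proxy game

For $c\in\mathcal C=\prod_i\mathcal C_i$, let $y^c$ be the product distribution with marginals $y^c_i=P^i_1(c_i,\cdot)$. The *proxy game* has action sets $\mathcal C_i$ and utilities
$$w_i(c,\theta)=u_i(c_i,y^c_{-i},\theta).$$
Thus each agent's own action is evaluated against smoothed actions of the others. Write $\mathrm{gap}^w$ for the gap in this game.

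For $\nu\in\Delta(\mathcal C)$, let $\mu^\nu=\mathbb E_{c\sim\nu}\,y^c$. If $\nu$ is a product distribution, so is $\mu^\nu$. Finally, define
$$D_{i,b}(c,\theta)=u_i(b,y^c_{-i},\theta)-u_i(q_{i,b},y^c_{-i},\theta).$$

**Lemma 5.3.** *For all $\nu$ and $\theta$,*
$$\Lambda(\mu^\nu,\theta)\ge-\mathrm{gap}^w(\nu,\theta)-2\sum_{(i,b)\text{ expensive}}\mathbb E_{c\sim\nu}\,D_{i,b}(c,\theta)^+ .$$

*Proof.* We suppress $\theta$. Claim 4.5 with $\sigma=1$ gives
$$\lambda\cdot g(\mu^\nu)=\sum_i\bigl(w_i(\nu)-u_i(\mu^\nu)\bigr). \tag{2}$$
Fix $i$ and a map $\varphi:\mathcal A_i\to\mathcal A_i$. Draw $c\sim\nu$, then $a_i\sim y^c_i$, then $c_i'\sim\alpha_{\varphi(a_i)}$. Under $\mu^\nu$, the deviation $\varphi$ earns $\mathbb E\,u_i(\varphi(a_i),y^c_{-i})$. By Lemma 5.2, this is at most
$$\mathbb E\,w_i(c_i',c_{-i})+2\sum_{b\text{ expensive}}\mathbb E\,D_{i,b}(c)^+ .$$
The law of $c_i'$ given $c$ depends only on $c_i$, so it is a randomized deviation in the proxy game. Therefore $\mathbb E\,w_i(c_i',c_{-i})$ is at most $w_i(\nu)$ plus agent $i$'s term in $\mathrm{gap}^w(\nu)$. Subtract $u_i(\mu^\nu)$, maximize over $\varphi$, sum over $i$, and use (2). ∎

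### 5.3 Substitute or profit

A *probe* $(i,b,c)$ is a step that draws $a\sim(q_{i,b},y^c_{-i})$ and reads agent $i$'s bit. Its price is $\sigma_{i,b}$. By Claim 4.5,
$$\lambda\cdot g\bigl((q_{i,b},y^c_{-i}),\theta\bigr)\ge\sigma_{i,b}D_{i,b}(c,\theta)-n,\qquad\lambda\cdot g(y^c,\theta)\ge-n. \tag{3}$$

**Lemma 5.4 (dichotomy).** *Suppose we have the following two procedures, each of fixed length, which together take at most $H$ steps.*

*(A) Using probes of price $s$, it finds $\nu\in\Delta(\mathcal C)$ with $\mathbb E\,\mathrm{gap}^w(\nu,\theta)\le\varepsilon/4$.*

*(B) Given $(i,b,c)$, and using probes of price $\sigma_{i,b}$, it finds $\hat D$ with $\mathbb E|\hat D-D_{i,b}(c,\theta)|\le\omega/2$ in every state.*

*Let $\rho=\varepsilon/(4sH)$. Then some experiment of length $H$ has $\mathbb E\,\Lambda(\mu_J,\theta)\ge-\varepsilon$. Its outputs are product distributions if those of (A) are.*

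*Proof.* Consider an experiment that makes a fixed number $H'\le H$ of probes, all of price at most $\sigma$, where $\sigma\ge s$. By (3) and $\mathrm{gap}\le n$, each step has expected score at least $-\sigma-2n\ge-2\sigma$. Put $\kappa=\Pr[J\le H']$, so that $\kappa\le\rho H=\varepsilon/(4s)\le\omega/32$. Then
$$\mathbb E\,\Lambda(\mu_J,\theta)\ge(1-\kappa)\,\mathbb E\,\Lambda(\text{output},\theta)-2\kappa\sigma. \tag{4}$$

Let $W_{i,b}=\mathbb E\,D_{i,b}(c,\theta)^+$, where $\theta\sim\psi$, $\nu$ is produced by (A), and $c\sim\nu$. These are deterministic numbers, so we may choose the experiment according to them.

*Case 1: $W_{i,b}\le\omega$ for every expensive $(i,b)$.* Run (A) and output $\mu^\nu$. By Lemma 5.3, the output has expected score at least $-\varepsilon/4-2nk\omega=-\varepsilon/2$. Now (4) with $\sigma=s$ gives $\mathbb E\,\Lambda(\mu_J,\theta)\ge-\varepsilon$.

*Case 2: $W_{i,b}>\omega$ for some expensive $(i,b)$.* Put $\sigma=\sigma_{i,b}$. Run (A), draw $c\sim\nu$, and run (B). Output $(q_{i,b},y^c_{-i})$ if $\hat D>0$, and $y^c$ otherwise. Writing $D=D_{i,b}(c,\theta)$, we have
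$$\mathbb E\bigl[D\,\mathbf 1\{\hat D>0\}\bigr]\ge\mathbb E D^+-\mathbb E|\hat D-D|\ge\omega/2 .$$
By (3), the output has expected score at least $\sigma\omega/2-2n\ge\sigma\omega/4$. So (4) gives
$$\mathbb E\,\Lambda(\mu_J,\theta)\ge\sigma\bigl((1-\kappa)\omega/4-2\kappa\bigr)\ge0. \qquad∎$$

### 5.4 Putting it together: proofs of Proposition 5.1 and Theorem 3.2

For (A), we simulate a query $(c,i)$ to the game $w/2$. Make $4k^2$ probes $(i,c_i,c)$. The probability $r$ that one of them has $a_i=c_i$ is known, and $r\ge1-(1-\gamma)^{1/\gamma}\ge1/2$. If this happens, return the bit of the first such probe with probability $1/(2r)$. In all other cases return $0$. The result has mean $w_i(c,\theta)/2$.

Apply Lemma 4.7 to $w/2$ with accuracy $\varepsilon/8$, and let $N$ be its bound on the number of queries. If the instance is $d$-linear, so is the proxy game, and we may use the second part of that lemma.

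For (B), let $X$ be the bit read by a probe $(i,b,c)$. Then
$$X\cdot\Bigl(\frac{\mathbf 1\{a_i=b\}}{q_{i,b}(b)}-1\Bigr)$$
has mean $D_{i,b}(c,\theta)$ and second moment at most $1/\gamma$. Averaging $\lceil16k^2/\omega^2\rceil$ probes suffices.

We may therefore take $H=4k^2N+\lceil16k^2/\omega^2\rceil$ and $1/\rho=256n^2kH/\varepsilon^2$. Neither depends on $\lambda$. Lemmas 5.4 and 4.4 now give Proposition 5.1. Claim 4.3 and Lemma 4.2 turn the experiment into a BIC policy that settles by round $t_0+H+\lceil\rho^{-1}\ln(2/p)\rceil$. This proves Theorem 3.2. ∎

## 6 Optimizing the principal's reward

To optimize the reward, the principal must also learn about deviations that the benchmark never plays. The resolvent lets us measure each deviation in proportion to its weight in the Lagrangian.

**Proposition 6.1.** *Every $d$-linear instance has an experiment of length $H$ that is self-financing at a rate $\rho$ and satisfies $\mathbb E f(\mu_J,\theta)\ge\mathrm{OPT}_\delta-\varepsilon$, where $H\le1/\rho=\mathrm{poly}(n,d,1/\delta,1/\varepsilon)$.*

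*Proof.* If no rule has margin $\delta$, output $x_0$. Otherwise, fix a rule $x^*$ with margin $\delta$ and expected reward $v^*\ge\mathrm{OPT}_\delta-\varepsilon/2$. Let $\mathcal B_i$ be the set of actions it recommends to $i$ with positive probability, and let $\mathcal B=\prod_i\mathcal B_i$. Put
$$\beta=\frac{\min(\varepsilon,\delta)}{4n},\qquad\xi=\frac{\delta\beta}2 .$$

Fix $\lambda\ge0$. Let $\sigma$ be the least number in $[1,\infty)$ such that $P^i_\sigma(b,b)\ge1-\beta$ for all $i$ and $b\in\mathcal B_i$. If $\sigma>1$, then by continuity one of these inequalities is tight. For $a\in\mathcal B$, let $y^a$ be the product distribution with marginals $P^i_\sigma(a_i,\cdot)$. By Claim 4.5,
$$F(a,\theta):=f(y^a,\theta)+\lambda\cdot g(y^a,\theta)=f(y^a,\theta)+\sigma\sum_i\bigl(u_i(a_i,y^a_{-i},\theta)-u_i(y^a,\theta)\bigr).$$
In particular, $|F|\le(n+1)\sigma$.

*The benchmark has a large value of $F$.* The distribution $y^a$ is within total variation distance $n\beta$ of $a$. So $f(y^a,\theta)\ge f(a,\theta)-\varepsilon/4$, and the $i$-th summand above is at least
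$$\sum_{b'\ne a_i}P^i_\sigma(a_i,b')\bigl(u_i(a,\theta)-u_i(b',a_{-i},\theta)-2n\beta\bigr).$$
Take expectations under $x^*$, and use the margin together with $2n\beta\le\delta/2$. This gives
$$\mathbb E\max_{a\in\mathcal B}F(a,\theta)\ \ge\ v^*-\frac\varepsilon4+\frac{\sigma\delta}2\sum_i\sum_{b\in\mathcal B_i}\bigl(1-P^i_\sigma(b,b)\bigr)\ \ge\ v^*-\frac\varepsilon4+(\sigma-1)\xi. \tag{5}$$
The last step is trivial if $\sigma=1$, and uses the tight inequality if $\sigma>1$.

*The function $F$ can be learned.* It is linear in $\theta$. To estimate $F(a,\theta)$, draw $a'\sim y^a$ and a uniform $i\in\{0,\dots,n\}$, and read the corresponding bit $X$. Return $(n+1)X$ if $i=0$, and otherwise return
$$(n+1)\,\sigma X\Bigl(\frac{\mathbf 1\{a_i'=a_i\}}{P^i_\sigma(a_i,a_i)}-1\Bigr).$$
This estimate is unbiased and bounded by $(n+1)\sigma$. By Claim 4.6, $H=d\lceil(4d(n+1)/\xi)^2\rceil$ steps give $\hat F$ with expected maximum error at most $\sigma\xi/4$. Output $y^{\hat a}$, where $\hat a$ maximizes $\hat F$. Relative to (5), this loses at most $\sigma\xi/2$.

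Each step draws from some $y^a$, so its expected value of $f+\lambda\cdot g$ is at least $-(n+1)\sigma$. With $\rho=\xi/(4(n+1)H)$, passing from the output to $\mu_J$ loses at most $2(n+1)\sigma\rho H=\sigma\xi/2$. Altogether,
$$\mathbb E\bigl[f(\mu_J,\theta)+\lambda\cdot g(\mu_J,\theta)\bigr]\ge v^*-\varepsilon/4-\xi\ge\mathrm{OPT}_\delta-\varepsilon .$$
Since $H$ and $\rho$ do not depend on $\lambda$, Lemma 4.4 applies. ∎

Theorem 3.3 follows from Proposition 6.1, Claim 4.3 and Lemma 4.2.

## 7 Deterministic utilities: removing the start

We now prove Theorem 3.4. The key fact is that a principal can learn everything learnable in polynomially many rounds, with a probability that is only singly exponentially small. We refine the principal's information in phases, as MSSW do, and bound the number of phases by a dimension argument.

### 7.1 Explorability in one round

For $S\subset\Theta$, let $g(a,S)=\sum_{\theta\in S}\psi(\theta)g(a,\theta)$. For a partition $\mathcal S$ of $\Theta$, an *$\mathcal S$-rule* is a rule that is constant on each cell. Let $\mathrm{Cone}(\mathcal S)\subset\mathbb R^m$ be the convex cone generated by the negative unit vectors and the vectors $g(a,S)$, for $a\in\mathcal A$ and $S\in\mathcal S$. Define the linear subspace
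$$U(\mathcal S)=\mathrm{Cone}(\mathcal S)\cap-\mathrm{Cone}(\mathcal S).$$
Refining $\mathcal S$ can only enlarge the cone, and hence the subspace. Put $\zeta=(2mQ^2)^{-m}$.

**Lemma 7.1.** *Let $S\in\mathcal S$. If an obedient $\mathcal S$-rule plays $a$ on $S$ with positive probability, then $g(a,S)\in U(\mathcal S)$. Conversely, if $g(a,S)\in U(\mathcal S)$, then some obedient $\mathcal S$-rule plays $a$ on $S$ with probability at least $\zeta$.*

*Proof.* An obedient $\mathcal S$-rule satisfies $G(x)=\sum_{a',S'}x(a'\mid S')\,g(a',S')\ge0$. Rearranging shows that $-x(a\mid S)\,g(a,S)$ lies in the cone. This proves the first statement.

For the converse, Carathéodory's theorem writes $-g(a,S)$ as a nonnegative combination of at most $m$ linearly independent generators. After multiplication by $Q^2$, all these vectors are integral, with entries bounded by $Q^2$. By Cramer's rule, each coefficient is at most $(mQ^2)^m$. We obtain
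$$g(a,S)+\sum_lr_l\,g(a^l,S^l)\ge0,\qquad r_l\ge0,\qquad1+\sum_lr_l\le1/\zeta .$$
Assign probability $\zeta$ to $a$ on $S$, and probability $\zeta r_l$ to $a^l$ on $S^l$. In each cell, assign the remaining probability to a correlated equilibrium of the game conditioned on that cell. These remainders contribute nonnegative vectors to $G$, so the rule is obedient. ∎

### 7.2 Polynomially many phases

Start with $\mathcal S_0=\{\Theta\}$, and write $U_j=U(\mathcal S_j)$. Call $S\in\mathcal S_j$ *active* if there is a joint action $a$ such that $g(a,S)\in U_j$ and $u(a,\cdot)$ is not constant on $S$. Fix one such action $a_S$. Obtain $\mathcal S_{j+1}$ by splitting each active cell according to $u(a_S,\cdot)$. Let $\ell$ be the first index with no active cell, and let $\mathcal S^*=\mathcal S_\ell$.

**Lemma 7.2.** $\ell\le(m+1)d$.

*Proof.* Suppose that $U_j=U_{j+d}$ and that some $S\in\mathcal S_{j+d}$ is active. An inactive cell stays unchanged and inactive as long as the subspace is unchanged. So all ancestors of $S$ in $\mathcal S_j,\dots,\mathcal S_{j+d-1}$ were active. By linearity, each split lowers the affine dimension of a cell. Hence $S$ is a singleton, and cannot be active.

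Thus $\ell>(m+1)d$ would imply $U_0\subsetneq U_d\subsetneq\dots\subsetneq U_{(m+1)d}$, which is impossible in $\mathbb R^m$. ∎

**Lemma 7.3.** *There is a BIC policy of duration $\ell$ that succeeds with probability exactly $\eta=(\zeta/Q)^\ell$ in every state, and on success knows the cell of $\mathcal S^*$ containing $\theta$.*

*Proof.* There are at most $Q$ states. For $j<\ell$, average the rules of Lemma 7.1 over the active cells. This gives an obedient $\mathcal S_j$-rule $x^j$ with $x^j(a_S\mid S)\ge\zeta/Q$ for every active $S$.

The policy begins *alive*. In phase $j=0,\dots,\ell-1$, which lasts one round, a live policy knows its cell $S\in\mathcal S_j$ and draws from $x^j$. If $S$ is inactive, it stays alive with probability $\zeta/Q$. If $S$ is active, it can stay alive only if it drew $a_S$, and it then does so with probability $\zeta/(Q\,x^j(a_S\mid S))$. In both cases, a policy that stays alive knows its cell in $\mathcal S_{j+1}$. A dead policy uses $x_0$.

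In every state, the policy is alive at the beginning of phase $j$ with probability $(\zeta/Q)^j$. So its rule is a mixture of $x^j$ and $x_0$, and is obedient. It succeeds if it is alive at the end. ∎

### 7.3 Putting it together: proof of Theorem 3.4

No cell of $\mathcal S^*$ is active, so Lemma 7.1 yields the following property.

$(*)$ On each cell $S$, an obedient $\mathcal S^*$-rule plays only joint actions $a$ for which $u(a,\cdot)$ is constant on $S$.

We first check that the cells of $\mathcal S^*$ are the indistinguishability classes. The policy of Lemma 7.3 distinguishes states in different cells. Conversely, run any BIC policy with the same internal randomness in all states. Suppose the histories before round $t$ agree almost surely within each cell. Then the rule in round $t$ is an obedient $\mathcal S^*$-rule. By $(*)$, the histories still agree after round $t$, and the claim follows by induction.

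The explorable game is $d$-linear, with parameter $\mathbb E[\theta\mid\mathcal S^*]$. Apply Proposition 5.1 or 6.1 to it. When the resulting experiment is run on $\bar u$, the rule $\theta\mapsto\mathbb E[\mu_J\mid\theta]$ is an $\mathcal S^*$-rule. Such a rule has the same $G$ and the same expected reward under $u$ as under $\bar u$. So it is obedient under $u$.

Every step has positive probability of being the $J$-th. By $(*)$, the experiment therefore almost surely plays only joint actions with $u(a,\theta)=\bar u(a,\theta)$. Consequently, its runs on real feedback have the same law as its runs on $\bar u$.

A principal who knows the cell can simulate a run on $\bar u$ without using any rounds. So Lemma 7.3 provides an $\eta$-seed of duration at most $(m+1)d$, with
$$\ln(1/\eta)=O\bigl(m^2d\log(mQ)\bigr).$$
Lemma 4.2 completes the proof. ∎

## 8 Computing the policy

We prove Theorem 3.5 by making Lemma 4.4 algorithmic. Assume that $1/\varepsilon$ is an integer. We use two known tools.

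**Equilibria.** In a game with the polynomial expectation property, an exact correlated equilibrium supported on at most $m+1$ joint actions can be computed in polynomial time (Jiang and Leyton-Brown, 2015). This applies to the prior-mean game, and to the proxy game in each state.

**Sparsification.** Consider the functions $g_{i,b,b'}(a,\theta)$ and $\mathbf 1\{a_i=b\}u_i(a,\theta)$ of $a$, over all indices and states. Let $K=1+|\Theta|(m+nk)$. Given an explicit mixture of product distributions, one can compute in polynomial time a distribution on at most $K$ joint actions under which all these functions have the same expectations. Following Koller and Megiddo (1994), split the components according to one agent's action at a time. After each split, pass to a basic feasible solution of the $K$ linear equations for the weights. The right-hand side never changes, so encoding lengths stay polynomial.

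Set
$$R=\Bigl\lceil\frac{4K}{\gamma\omega}\Bigr\rceil,\qquad H=nk(m+1)|\Theta|R,\qquad\rho=\frac{\varepsilon}{4sH}.$$
A *plan* plays a fixed list of at most $H$ joint actions and reads the exact utilities. It outputs a distribution $\mu_S$ that depends on the set $S$ of states consistent with them. Lemma 4.2 and Claim 4.3 do not depend on the form of the feedback, so they apply to mixtures of plans.

We require $\mu_S$ to be the first component of a vertex of the polytope
$$\mathcal P_S=\bigl\{(\mu,z):\ \mu\in\Delta(\mathcal A),\ \ 0\le z_{i,b,\theta}\le1,\ \ z_{i,b,\theta}\ge-g_{i,b,b'}(\mu,\theta)\ \ \forall i,\ b\ne b',\ \theta\in S\bigr\}.$$
For fixed $\mu$, the least feasible value of $\sum_{i,b}z_{i,b,\theta}$ is $\mathrm{gap}(\mu,\theta)$. Apart from $\mu\ge0$, the polytope has polynomially many constraints, so its vertices have polynomial support and encoding length. Hence there are finitely many plans, and their points $(G,V)=(\mathbb E g(\mu_J,\theta),-\mathbb E\,\mathrm{gap}(\mu_J,\theta))$ have polynomially bounded encoding length.

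**Claim 8.1.** *Given a rational $\lambda\ge0$, one can compute in polynomial time a plan with $\lambda\cdot G+V\ge-\varepsilon$.*

*Proof.* Since $P^i_\sigma(b,b)\ge\sigma/(\sigma+\|\lambda\|_1)$, polynomially many doublings find all prices. For every state $\theta$, compute a correlated equilibrium $\nu_\theta$ of the proxy game. Let $\mathcal T$ be the union of their supports.

We replace a probe $(i,b,c)$ by a *block* of $R$ steps. Sparsify $(q_{i,b},y^c_{-i})$, and lay its atoms out as half-open arcs on a circle of length one. Play the atoms at $R$ equally spaced points. With a uniformly random offset, each step has the same expected $g$ as the probe. At most $KR$ different lists arise. Choose the one that contributes most to $\mathbb E\,\Lambda(\mu_J,\theta)$ at the block's position in the plan. Then (4) remains valid.

For every offset, the block plays all atoms of mass at least $1/R$, so it misses total mass at most $K/R$. If two states agree on the block, their values of $u_i(b,y^c_{-i},\cdot)$ therefore differ by at most $K/(\gamma R)\le\omega/4$. Their values of $D_{i,b}(c,\cdot)$ differ by at most $\omega/2$.

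To implement (A), play the blocks for all cheap $(i,b)$ and all $c\in\mathcal T$. Set $\nu=\nu_{\hat\theta}$, where $\hat\theta$ is the first state consistent with the observations. Then $\mathrm{gap}^w(\nu,\theta)\le n\omega/2\le\varepsilon/4$. Compute the numbers $W_{i,b}$ of Lemma 5.4 exactly, by enumerating the states.

In Case 2, implement (B) by adding the blocks $(i,b,c)$ for all $c\in\mathcal T$, and evaluating $D_{i,b}$ in the first consistent state. Instead of drawing $c\sim\nu$, output the average of the corresponding outputs. This is harmless, because that case used only $\mathrm{gap}\le n$. In both cases, the proof of Lemma 5.4 gives $\mathbb E\,\Lambda(\mu_J,\theta)\ge-\varepsilon$.

Finally, sparsify each output, which preserves $g$ and hence the gap. Then maximize
$$\sum_{\theta\in S}\psi(\theta)\Bigl(\lambda\cdot g(\mu,\theta)-\sum_{i,b}z_{i,b,\theta}\Bigr)$$
over the face of $\mathcal P_S$ on which $\mu$ is confined to the resulting support. An optimal vertex scores at least as well as the original output. ∎

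*Proof of Theorem 3.5.* Consider the polyhedron
$$\{\lambda\ge0:\ \lambda\cdot G+V\le-2\varepsilon\ \text{ for every plan}\}.$$
Claim 8.1 is a separation oracle for it that always finds a violated inequality. Given a separation oracle and a bound on the encoding length of the inequalities, the ellipsoid method decides emptiness in oracle-polynomial time (Grötschel, Lovász and Schrijver, 1988, Chapter 6).

The polynomially many plans returned by the oracle already define an empty polyhedron, because the same run is valid for them alone. By the separation argument of Lemma 4.4, some mixture of these plans has $G\ge0$ and $V\ge-2\varepsilon$. Linear programming finds it. Halve $\varepsilon$, and apply Claim 4.3 and Lemma 4.2, whose constructions are explicit. ∎

## 9 Conclusions and open questions

Once every action can be recommended with slack $p$, a principal can learn an approximate correlated equilibrium of the true game under exact incentives. The additional number of rounds is polynomial in $n$, $k$ and $1/\varepsilon$, and logarithmic in $1/p$. The optimal BIC reward behaves differently, and can take exponentially many rounds even with three states.

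We have not optimized the polynomials, and their true degrees are open. The equilibrium bounds are polynomial in $k$, so they do not cover network routing with exponentially many paths. Theorem 3.5 needs an explicit list of states and does not construct the start; it would be useful to know which succinct priors allow both restrictions to be removed. Finally, we do not know whether Theorem 3.4 has an analogue for stochastic utilities.

## A Lower bounds: proof of Theorem 3.6

Each agent chooses between *safe* and *risky*. Fix $p\le1/16$, $q\le1/4$ and $\delta\le1/2$. Agent 1 has the following utilities.

| State | Probability | Safe | Risky |
|---|---|---|---|
| rare | $p$ | $0$ | $1$ |
| good | $(1-p)q$ | $1/2$ | $1/2+\delta$ |
| bad | $(1-p)(1-q)$ | $1/2$ | $0$ |

Each agent $j\ge2$ gets $1/4$ from safe. From risky, agent $j$ gets $1$ if agent $j-1$ plays risky, and $0$ otherwise. The reward is $1$ if agent $n$ plays risky, and $0$ otherwise.

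For $n=1$ there is a $(2,p)$-start: recommend safe, and then recommend risky exactly in the rare state.

Fix a BIC policy. Let $z_t$ be the probability that the state is not rare and agent 1 has been told risky in some round up to $t$. The good and bad states produce identical observations until risky is tried. So a first trial in these states loses at least $1/4$ in expectation, and repeated trials contribute at most $q\delta z_{t-1}$ to the incentive constraint in round $t$. Obedience gives
$$\tfrac14(z_t-z_{t-1})\le p+q\delta z_{t-1}.$$
Since $z_0=0$, it follows that
$$r_t:=p+z_t\le\frac{p}{q\delta}\,e^{4q\delta t}. \tag{6}$$
Agent 1 plays risky in round $t$ with probability at most $r_t$.

**(a)** Take $n=1$, $q=1/4$ and $\delta=1/2$. Suppose the policy settles by round $t$. With probability $1-r_t$, the state is not rare and risky is still untried. On this event, $\mu$ is independent of whether the state is good or bad, so its expected gap is at least $1/8$. An expected gap of at most $1/16$ therefore requires $r_t\ge1/2$. By (6), $t\ge2\ln\frac1{16p}$.

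**(b)** Take $n=1$ and $q=1/4$. Recommending the agent's better action has margin $\delta/4$ and expected reward at least $1/4$. An expected reward of at least $1/8$ in round $t$ requires $r_t\ge1/8$. By (6), $t\ge\frac1\delta\ln\frac\delta{32p}$.

**(c)** Take $\delta=1/2$, $q=2^{-n-1}$ and $p=2^{-3n-5}$. For $j\ge2$, obedience implies that agent $j$ plays risky at most four times as often as agent $j-1$. So for $t\le2^n$, the expected reward is at most $4^{n-1}r_t\le e/32<1/8$.

It remains to give the $\frac18$-BIC policy. In round 1, everyone plays safe. In the next $4/p$ rounds, agents $j\ge2$ play safe. Agent 1 plays risky in all these rounds if the state is rare, and otherwise in one uniformly random round.

We check the conditional gains from obeying. Agent 1 gains at least $(1-p)/4-p\ge1/8$ when told safe, and at least $(p-p/8)/(5p/4)\ge1/8$ when told risky. The other agents gain at least $1/4-5p/4\ge1/8$.

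The principal now knows the state. Let $E_1$ be the event that it is rare or good, so that $q\le\Pr[E_1]\le2q$. Using private randomness, extend it to nested events $E_1\subset\dots\subset E_n$ with $\Pr[E_j]=2^{j-1}\Pr[E_1]\le1/2$. From then on, recommend risky to agent $j$ exactly on $E_j$. Every conditional gain from obeying is at least $1/4$, and the expected reward is $\Pr[E_n]\ge1/4$. ∎
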